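# Rosenblatt normalization of a nearly Gaussian prior can erase the likelihood-informed subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-informed subspace (LIS) methods extend to non-Gaussian priors once the prior is written as the image of a standard Gaussian. For dependent parameters, the Rosenblatt transformation is the standard constructive way to do this. We determine how much this step can cost for one linear observation and a centred prior $e^{-V}$ on $\mathbb R^d$ with $\|\nabla^2V-I\|\le\varepsilon$, where $\varepsilon$ is below an absolute constant. With unit noise and bounded data, normalization by optimal transport gives Kullback–Leibler error $O(\varepsilon^2)$ at rank one. When $\varepsilon\log d$ is large, we construct a prior and an observation for which the Rosenblatt transformation, in the given variable order, makes the observed quantity almost independent of every projection of rank at most $d-d^{1-c\varepsilon}$. No reduced posterior of such a rank improves appreciably on the prior. The threshold and the exponent are optimal up to constants. For large $d$, the worst-case error at every rank between $1$ and $d/2$ is of order $\min\{1,\varepsilon\log d\}^2$, and $d^{1-C\varepsilon}$ directions can always be discarded with error $O(d^{-\varepsilon})$.

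## 1. Introduction

A Bayesian inverse problem updates a prior density $\pi^0$ on $\mathbb R^d$ to the posterior $\pi^y=f(\cdot;y)\pi^0/\mathcal Z$. Unless stated otherwise, we take one linear observation with unit noise:

$$f(x;y)=\exp\big(-\tfrac12(y-a\cdot x)^2\big),\qquad |a|=1,\quad |y|\le1. \tag{1}$$

In the original coordinates, this problem has an exact LIS of dimension one.

Cui, Tong and Zahm [1] proposed to search for the LIS after a change of variables. Let $\phi^0$ be the standard Gaussian density, and let $T$ push $\phi^0$ forward to $\pi^0$. The posterior becomes $\phi^y=g\phi^0/\mathcal Z$, where $g=f(T(\cdot);y)$. The best error attainable at rank $r$ is

$$\mathcal E(r)=\inf_{U_r,\,h}\ \mathrm D_{\rm KL}\big(\phi^y\,\big\|\,h(U_r^T\cdot)\,\phi^0\big).$$

Here $U_r\in\mathbb R^{d\times r}$ has orthonormal columns, and $h(U_r^T\cdot)\phi^0$ is a probability density. Both may depend on $a$ and $y$. In particular, $\mathcal E(0)=\mathrm D_{\rm KL}(\pi^y\|\pi^0)$ is the error of ignoring the data. The certificate of [1, 2] is

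$$\mathcal E(r)\le\tfrac12\mathcal R(U_r,H),\qquad \mathcal R(U_r,H)=\operatorname{tr}H-\operatorname{tr}(U_r^THU_r),\qquad H=\int\nabla\log g\,\nabla\log g^T\,\phi^y. \tag{2}$$

The examples in [1] are built on product-form priors. For general priors, [1, Section 2.2] suggests optimal transport or the more easily constructed Rosenblatt transformation. Since (2) holds for either map, one may hope that the two perform comparably, at least for priors close to $\phi^0$.

We test this on the class $\mathcal P(d,\varepsilon)$ of centred densities $e^{-V}$ with $V\in C^2$ and

$$\sup_x\|\nabla^2V(x)-I\|\le\varepsilon\le\tfrac12. \tag{3}$$

Optimal transport gives $\mathcal E(1)\le2\varepsilon^2$ throughout this class. For the Rosenblatt transformation we prove the following.

* For each $\eta\in(0,1)$, once $\varepsilon\log d\ge C_\eta$, there are $\pi^0\in\mathcal P(d,\varepsilon)$ and $a$ such that $\mathcal E(r)\ge(1-\eta)\mathcal E(0)$ for all $r\le d-d^{1-c_\eta\varepsilon}$. Here $\mathcal E(0)$ is bounded below by a positive absolute constant.
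* For $\varepsilon$ below an absolute constant, $d\geq2$ and $r\ge1$, every prior in the class satisfies $\mathcal E(r)\le\frac{d-r}{d-1}(d^{C\varepsilon}-1)^2$.
* For such $\varepsilon$, large $d$ and $1\le r\le d/2$, the worst value of $\mathcal E(r)$ is of order $\min\{1,\varepsilon\log d\}^2$.

Thus $\varepsilon$ can tend to zero while the required rank rises from $1$ to $(1-o(1))d$. The lower bounds concern the true error, so neither a sharper certificate nor a better choice of subspace can avoid them. The variable order is fixed, and the prior is designed for that order. The constants are large, so the results describe dependence on dimension and do not predict behaviour at a particular moderate $d$.

The certificate (2) has been refined in [3, 4]. The paper [4] also gives lower bounds computed from the first two moments of a given posterior. These works take the reference coordinates as given. Lower bounds on the Jacobians of normalizing maps, for instance for multimodal targets, appear in [5]. A large Jacobian alone does not exclude a good subspace. Triangular maps onto uniformly log-concave measures satisfy dimension-free transport inequalities [6, 7] and mean-square derivative estimates; see [8, Section 2].

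The closest precedent for our mechanism is in linear algebra. Triangular truncation has norm of order $\log d$ [9], and this factor appears in perturbation bounds for the Cholesky factor [10, 11]. For Gaussian priors it does no harm, since a linear map only moves the LIS. We turn it into a rotation steered by earlier variables, and then iterate the construction. The iteration is analysed through random Fourier frequencies, as in the theory of noise sensitivity [12].

Section 2 collects properties of the two transformations. Section 3 constructs the prior. Section 4 proves the lower bound and derives a consequence for MCMC. Section 5 shows that the threshold and the exponent are optimal. Two technical proofs are in the appendices.

Throughout, $Z\sim\phi^0$ and $S=a\cdot T(Z)$. We write $\gamma(F)=\int_{\mathbb R}F\phi^0$, and $\Phi^0$ is the standard normal distribution function. For matrices, $\|\cdot\|$ is the operator norm. Constants $c,C$ are positive and absolute unless a dependence is indicated.

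## 2. Normalization of nearly Gaussian priors

### 2.1. General estimates and optimal transport

For $\pi^0\in\mathcal P(d,\varepsilon)$, the Brascamp–Lieb inequality gives $\mathbb ES^2\le2$. Jensen's inequality and $g\le1$ then give

$$e^{-3/2}\le\mathcal Z\le1,\qquad \mathcal E(r)\le\mathcal E(0)\le\tfrac32. \tag{4}$$

Since $\mathrm D_{\rm KL}(p\|q)\ge\int(\sqrt p-\sqrt q)^2$, we also have

$$\mathcal E(r)\ge\inf_{U_r}\mathbb E\operatorname{Var}\big(\sqrt{g(Z)}\mid U_r^TZ\big). \tag{5}$$

We will use the positive constant $v_0=\min_{|y|\le1}\operatorname{Var}_\gamma\big(e^{-(y-\cdot)^2/4}\big)$.

**Proposition 2.1.** *Let $d\ge2$, and let $T$ be a $C^1$ normalization of $\pi^0\in\mathcal P(d,\varepsilon)$. For $1\le r\le d$,*

$$\mathcal E(r)\le\tfrac12\min_{U_r}\mathcal R(U_r,H)\le2\,\frac{d-r}{d-1}\,\mathbb E\|\nabla T(Z)-I\|^2.$$

*Proof.* We have $\nabla\log g=(y-S)\nabla T^Ta$. The component of $\nabla T^Ta$ orthogonal to $a$ has norm at most $\|\nabla T-I\|$. Also $(y-S)^2g/\mathcal Z\le2e^{1/2}\le4$. Hence the compression of $H$ to $a^\perp$ has trace at most $4\mathbb E\|\nabla T-I\|^2$. Discard its $d-r$ lowest eigenvectors and apply (2). ∎

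Caffarelli's theorem [13] states that the quadratic-cost optimal map from $e^{-V_0}$ to $e^{-V_1}$ is $\sqrt{\beta/\alpha}$-Lipschitz if $\nabla^2V_0\preceq\beta I$ and $\nabla^2V_1\succeq\alpha I$. The optimal normalization of $\pi^0$ is $C^1$, with symmetric positive Jacobian. Applying the theorem to this map and its inverse places the eigenvalues in $[(1+\varepsilon)^{-1/2},(1-\varepsilon)^{-1/2}]$. Thus $\|\nabla T-I\|\le\varepsilon$, and $\mathcal E(1)\le2\varepsilon^2$.

### 2.2. The Rosenblatt transformation

From now on, $T$ is the Rosenblatt transformation

$$T_k(z)=Q_k(T_{<k}(z),z_k).$$

Here $Q_k(x,\cdot)$ is the increasing map from $\mathcal N(0,1)$ to the law of the $k$-th coordinate given that the earlier coordinates equal $x$. The next two lemmas do not require centring.

**Lemma 2.2.** *Under (3), $|\partial_zQ_k-1|\le\varepsilon$ and $|\nabla_xQ_k|\le2\varepsilon$. In particular, $T$ is a bi-Lipschitz $C^1$ diffeomorphism, with constants that may depend on $d$.*

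*Proof.* The potential $V_k$ of the first $k$ coordinates also satisfies (3). The lower Hessian bound follows from Prékopa's theorem. The upper bound follows from

$$\nabla^2V_k=\mathbb E[\nabla^2_{\le k}V\mid x_{\le k}]-\operatorname{Cov}(\nabla_{\le k}V\mid x_{\le k}).$$

The implicit function theorem shows that $Q_k$ is $C^1$. Caffarelli's theorem in dimension one gives the first estimate.

For the second, put $b=2\varepsilon|x-x'|$. Then $\partial_sV_k(x',s+b)\ge\partial_sV_k(x,s)$ for all $s$. So the conditional law at $x'$, shifted by $-b$, lies below the conditional law at $x$ in likelihood ratio order. This gives $Q_k(x',z)-b\le Q_k(x,z)$, and we may exchange $x$ and $x'$. ∎

The next estimate is the triangular transport inequality of [6, 7], followed by the logarithmic Sobolev inequality.

**Lemma 2.3.** *Let $e^{-V^0},e^{-V^1}$ be probability densities satisfying (3), with Rosenblatt transformations $T^0,T^1$. Then*

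$$\mathbb E|T^1(Z)-T^0(Z)|^2\le4\int|\nabla V^1-\nabla V^0|^2e^{-V^1}.$$

*Proof.* The map $R=T^1\circ(T^0)^{-1}$ is increasing, triangular and bi-Lipschitz. A change of variables, uniform convexity and integration by parts give

$$\begin{aligned}\mathrm D_{\rm KL}(e^{-V^1}\|e^{-V^0})&=\int\Big(V^0\circ R-V^0-\sum_k\log\partial_kR_k\Big)e^{-V^0}\\&\ge\int\Big(\tfrac14|R(x)-x|^2+\sum_k(\partial_kR_k-1-\log\partial_kR_k)\Big)e^{-V^0}.\end{aligned}$$

The last sum is nonnegative. Since $\nabla^2V^0\succeq I/2$, the Bakry–Émery inequality bounds the left side by $\int|\nabla V^1-\nabla V^0|^2e^{-V^1}$. ∎

## 3. Construction of the prior

### 3.1. A rotation steered by phases

The basic component is a conditional density with a fixed linear output $a_0\cdot w$. In reference coordinates, the direction of this output is turned by an angle $\tau$ towards a direction selected by the conditioning variables. The Hessian changes by only $O(\tau/\log n)$.

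**Proposition 3.1.** *There are constants $n_0\ge2$ and $C_1$ with the following property. Let $n\ge n_0$ and $0<\tau\le\pi/2$, and put*

$$M=n^9,\qquad h_n=\sum_{j=1}^n\frac1j,\qquad t=\frac\tau{h_n}.$$

*There are a unit vector $a_0\in\mathbb R^{n+2M}$ and a smooth function $\Psi(\theta,w)$ on $\mathbb R^M\times\mathbb R^{n+2M}$, even in $w$ and $2\pi$-periodic in each $\theta_j$, such that:*

1. *The Hessian in both variables satisfies $\|\nabla^2\Psi\|\le C_1t$.*
2. *For each $\theta$, $p_\theta=e^{-\Psi(\theta,\cdot)}\phi^0$ is a probability density.*
3. *For each $\theta$, its Rosenblatt transformation $T_\theta$ satisfies*

$$\big\|a_0\cdot T_\theta(Z)-\cos\tau\,(a_0\cdot Z)-\sin\tau\,W_\theta\big\|_{L^2}\le C_1t,\qquad W_\theta=\frac1{\sqrt M}\sum_{j=1}^M\zeta_j\cdot(\cos\theta_j,\sin\theta_j). \tag{6}$$

*Here $\zeta_1,\dots,\zeta_M$ are disjoint pairs of coordinates of $Z$, outside the support of $a_0$.*

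The proof is in Appendix A. For fixed $\theta,\theta'$, the variables $W_\theta,W_{\theta'}$ are standard and jointly Gaussian, with correlation $M^{-1}\sum_j\cos(\theta_j-\theta_j')$.

### 3.2. Statistics that no subspace determines

At the bottom of the construction we need functions that remain uncertain whichever directions are discarded.

**Lemma 3.2.** *Let $D$ exceed an absolute constant, and let $N\le D^{1/4}$. There is a smooth $\psi:\mathbb R^D\to\mathbb R^N$ with $\|\nabla\psi\|\le3$ and $\|\nabla^2(b\cdot\psi)\|\le\|b\|_\infty$ for all $b$, such that the following holds. If $\delta\ge D^{-1/4}$ and $E\subset\mathbb R^D$ is any subspace of dimension at least $\delta D$, then, for standard Gaussian $u$ and every $\omega\ne0$,*

$$\Gamma_E(\omega):=\mathbb E\big|\mathbb E[e^{i\omega\cdot\psi(u)}\mid P_{E^\perp}u]\big|^2\le C\delta^{-3}\big(|\omega|^{-2}+D^{-1/2}\big). \tag{7}$$

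The proof is in Appendix B. The definition of $\Gamma_E$ also applies at $\omega=0$, and always $0\le\Gamma_E\le1$.

### 3.3. A hierarchical prior

Fix $n,\tau$ as above, a gain $\lambda\ge1$ and an integer $L\ge1$. Take the complete $M$-ary tree of height $L$. It has $N=M^L$ leaves, and we assume $N\le d^{1/5}$. The coordinates of $x$ are, in order:

1. a vector $u\in\mathbb R^D$;
2. a scalar $s_v$ for each node $v$ other than the root;
3. a block $w_v\in\mathbb R^{n+2M}$ for each internal node, with children before parents.

The last two groups contain at most $8N$ coordinates. We choose $D$ so that the total is $d$. For large $d$, we have $N\le D^{1/4}$, and Lemma 3.2 applies.

Define the output $o_v$ of each node, and the phase $\theta_v$ of each node other than the root, by

$$o_v=\begin{cases}\psi_v(u),&v\text{ a leaf},\\a_0\cdot w_v,&v\text{ internal},\end{cases}\qquad\theta_v=2\pi\Phi^0(s_v)+\lambda o_v.$$

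Write $\theta_{{\rm ch}(v)}$ for the phases of the children of $v$. The prior and the observation are

$$\pi^0(x)=\phi^0(u)\phi^0(s)\prod_{v\text{ internal}}p_{\theta_{{\rm ch}(v)}}(w_v),\qquad a\cdot x=o_{\rm root}. \tag{8}$$

This is a factorization into successive conditional densities. Hence $T$ fixes $u$ and $s$, and sets $w_v=T_{\theta_{{\rm ch}(v)}}(z_v)$.

**Lemma 3.3.** *There is a constant $C_2$ such that (8) belongs to $\mathcal P(d,\varepsilon)$ whenever $C_2\lambda^2t\le\varepsilon\le1/2$, whatever the height $L$.*

*Proof.* The prior is centred because each $p_\theta$ is even. Up to a constant,

$$V(x)-\tfrac12|x|^2=\sum_v\Psi(\theta_{{\rm ch}(v)},w_v).$$

Regard this sum first as a function of free variables $(\theta,w)$. Each variable occurs in one term, so its Hessian has norm at most $C_1t$. By periodicity and Rolle's theorem, each first derivative in a phase is at most $2\pi C_1t$ in absolute value.

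The map $x\mapsto(\theta,w)$ has Jacobian of norm at most $C\lambda$. The first term in the chain rule for the Hessian is therefore at most $C\lambda^2t$. The remaining term is $\sum_vb_v\nabla^2\theta_v$ with $\|b\|_\infty\le2\pi C_1t$. Its $s$-block is diagonal and bounded by $Ct$. Its $u$-block is bounded by $C\lambda t$, by Lemma 3.2, and its other entries vanish. ∎

### 3.4. Propagation of frequencies

Given $U_r$, let

$$E=\{u\in\mathbb R^D:\ U_r^T(u,0)=0\},\qquad\text{so that }\dim E\ge D-r.$$

Let $\mathcal G$ be generated by $P_{E^\perp}u$ and all coordinates of $Z$ outside $u$. Then $U_r^TZ$ is $\mathcal G$-measurable.

For a bounded measurable $F:\mathbb R\to\mathbb C$, take the Fourier expansion on the torus

$$F(a_0\cdot T_\theta(z))=\sum_{\alpha\in\mathbb Z^M}\widehat F_\alpha(z)e^{i\alpha\cdot\theta},\qquad \mu_F(\alpha)=\mathbb E|\widehat F_\alpha(Z)|^2.$$

For $F(s)=e^{i\xi s}$, the weights form a probability distribution, denoted by $\mu_\xi$.

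These distributions define a branching process. An internal node with frequency $\xi$ independently draws $\alpha\sim\mu_\xi$ and gives its $j$-th child the frequency $\lambda\alpha_j$. Let $\omega\in\mathbb R^N$ collect the leaf frequencies. Write $\mathbb E_\alpha$ for expectation when the children of the root receive $\lambda\alpha$.

**Lemma 3.4.** *For every bounded measurable $F$,*

$$\mathbb E|F(S)|^2=\sum_\alpha\mu_F(\alpha),\qquad\mathbb E\big|\mathbb E[F(S)\mid\mathcal G]\big|^2=\sum_\alpha\mu_F(\alpha)\,\mathbb E_\alpha\Gamma_E(\omega).$$

*Proof.* Let $Z,Z'$ be conditionally independent copies given $\mathcal G$. They differ only in their first blocks $u,u'$. Denote their outputs by $o_v,o_v'$.

Fix an internal node $v$, and condition on $u,u'$ and both outputs of each child $j$. The block $z_v$ and the scalars $s_j$ remain independent standard Gaussians. Thus the phases of the children are uniform on the torus, while $\theta_j-\theta_j'=\lambda(o_j-o_j')$ is fixed. Parseval's identity at the root gives the first claim.

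The subtrees of the children are independent given $u,u'$. So Parseval's identity also gives

$$\mathbb E\big[F(o_v)\overline{F(o_v')}\mid u,u'\big]=\sum_\alpha\mu_F(\alpha)\prod_j\mathbb E\big[e^{i\lambda\alpha_j(o_j-o_j')}\mid u,u'\big].$$

Apply this at the root, and then to each factor until the leaves are reached. The result is

$$\sum_\alpha\mu_F(\alpha)\,\mathbb E_\alpha e^{i\omega\cdot(\psi(u)-\psi(u'))}.$$

Averaging over $u,u'$ proves the second claim. ∎

## 4. Lower bounds in the reference coordinates

### 4.1. Loss of the informed subspace

The main theorem controls all bounded Lipschitz functions of the observed quantity. It therefore applies to likelihoods other than (1) as well.

**Theorem 4.1.** *For each $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ with the following property. If $0<\varepsilon\le1/2$ and $\varepsilon\log d\ge C_\eta$, there are $\pi^0\in\mathcal P(d,\varepsilon)$ and a unit vector $a$ such that the Rosenblatt transformation satisfies*

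$$\big\|\mathbb E[F(a\cdot T(Z))\mid U_r^TZ]-\gamma(F)\big\|_{L^2}\le\eta$$

*for every $r\le d-d^{1-c_\eta\varepsilon}$, every $U_r$, and every $1$-Lipschitz $F:\mathbb R\to[-1,1]$.*

The exponent comes from comparing two growth rates. Each level of the tree multiplies its size by $e^{O(1/\varepsilon)}$. We will show that, unless it is zero from the start, the number of nonzero frequencies is likely to grow at least like $2^L$.

*Proof.* **Step 1: reduction to finitely many frequencies.** Restrict $F$ to $[-R,R]$, extend it by reflection to a $4R$-periodic function, and take a Fejér mean $F_0$. Both $F_0$ and its Fourier coefficients are bounded by one. Choose $R$ and the degree depending only on $\eta$. By Chebyshev's inequality, we can ensure that $\|F-F_0\|_{L^2}\le\eta/4$ under every law with second moment at most $2$.

The frequencies of $F_0$ lie in a finite set $\Xi$ depending only on $\eta$. Fix $\beta\in(0,1/12]$ with $2\sqrt\beta\,|\Xi|\le\eta/2$. It suffices to prove

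$$\big\|\mathbb E[e^{i\xi S}\mid\mathcal G]-e^{-\xi^2/2}\big\|_{L^2}^2\le4\beta\qquad(\xi\in\Xi). \tag{9}$$

**Step 2: the offspring distribution.** Use (8) with $\tau=\pi/2$. Define $\mu_\xi^*$ in the same way as $\mu_\xi$, with $W_\theta$ in place of $a_0\cdot T_\theta$. For $h\in\mathbb R^M$,

$$\sum_\alpha\mu_\xi^*(\alpha)e^{i\alpha\cdot h}=\mathbb Ee^{i\xi(W_{\theta+h}-W_\theta)}=\exp\Big(-\xi^2\Big(1-\frac1M\sum_j\cos h_j\Big)\Big).$$

So $\mu_\xi^*$ is the law of a sum of ${\rm Poisson}(\xi^2)$ independent steps, each uniform on $\{\pm e_1,\dots,\pm e_M\}$. Two steps use the same coordinate with probability at most $\xi^4/M$.

By Cauchy–Schwarz, Parseval's identity and (6),

$$\|\mu_\xi-\mu_\xi^*\|_{\rm TV}\le\|e^{i\xi a_0\cdot T_\theta}-e^{i\xi W_\theta}\|_{L^2}\le C_1t|\xi|.$$

Under $\mu_\xi$, the number of entries equal to $\pm1$ is therefore within total variation distance

$$e(\xi)=C_1t|\xi|+\xi^4/M$$

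of ${\rm Poisson}(\xi^2)$.

**Step 3: the parameters.** Choose $\lambda\ge1$ with $\mathbb P({\rm Poisson}(\lambda^2)\le2)\le\beta/2$. Put $n=\lceil e^{K/\varepsilon}\rceil$, so that $t\le\pi\varepsilon/(2K)$. A sufficiently large $K=K(\eta)\ge1$ ensures

$$n\ge n_0,\qquad C_2\lambda^2t\le\varepsilon,\qquad e(\xi)\le\beta/2\quad\text{for }\xi\in\Xi\cup\{\pm\lambda\}.$$

Set $L=\lfloor\log d/(5\log M)\rfloor$. Since $\log M\le18K/\varepsilon$, a large $C_\eta$ gives

$$L\ge\frac{\varepsilon\log d}{180K}.$$

Increasing $C_\eta$ makes $L$ and $d$ as large as needed below. By Lemma 3.3, the prior belongs to $\mathcal P(d,\varepsilon)$.

**Step 4: growth of the branching process.** Call a node other than the root *active* if its frequency is $\pm\lambda$. An active leaf is *good*. An active internal node is good if it has at least two good children.

Let $b_\ell$ be the larger, over the two signs, of the probabilities that an active node at height $\ell$ is not good. An active internal node has at least three active children with probability at least $1-\beta$. In that event, it can fail only if two of the first three fail. Thus

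$$b_0=0,\qquad b_{\ell+1}\le\beta+3b_\ell^2.$$

Since $\beta\le1/12$, induction gives $b_\ell\le2\beta$.

A root of frequency $\xi\in\Xi$ has an active child with probability at least $1-e^{-\xi^2}-\beta/2$. A good child has at least $2^{L-1}$ active leaves in its subtree. Consequently,

$$\mathbb P(|\omega|^2<2^{L-1})\le e^{-\xi^2}+\tfrac52\beta. \tag{10}$$

**Step 5: an arbitrary subspace.** Put $\delta=2^{-L/6}$ and $c_\eta=(\log2)/(2160K)$, so that $d^{-c_\eta\varepsilon}\ge\sqrt\delta$. We have $2^L\le N\le\min\{d^{1/5},D^{1/4}\}$. Hence $\delta\ge D^{-1/4}$ and, for large $L$,

$$\dim E\ge D-r\ge\sqrt\delta\,d-8d^{1/5}\ge\delta D.$$

By (7), $\Gamma_E(\omega)\le C2^{-L/2}\le\beta/2$ whenever $|\omega|^2\ge2^{L-1}$. Lemma 3.4 and (10) yield

$$\mathbb E\big|\mathbb E[e^{i\xi S}\mid\mathcal G]\big|^2\le e^{-\xi^2}+3\beta.$$

Also, (6) gives $|\mathbb Ee^{i\xi S}-e^{-\xi^2/2}|\le\beta/2$. Expanding the square proves (9). ∎

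**Corollary 4.2.** *After adjusting $c_\eta,C_\eta$, the prior and observation in Theorem 4.1 can be chosen so that*

$$\mathcal E(0)\ge v_0/2,\qquad\mathcal E(r)\ge(1-\eta)\,\mathcal E(0)$$

*for all $|y|\le1$ and all $r\le d-d^{1-c_\eta\varepsilon}$.*

*Proof.* Apply the theorem with a smaller tolerance $\eta'$. As functions of $S$, both $g$ and $\sqrt g$ are $1$-Lipschitz and take values in $[0,1]$. Thus (5) gives $\mathcal E(0)\ge v_0-3\eta'$.

Fix $U_r$ and write $z_r=U_r^Tz$. By the chain rule for relative entropy, the best $h$ has error

$$\mathcal E(0)-\mathrm D_{\rm KL}\big(\phi^y(z_r)\,\|\,\phi^0(z_r)\big).$$

The subtracted term is at most the corresponding $\chi^2$ divergence. This equals $\operatorname{Var}(\mathbb E[g\mid U_r^TZ])/\mathcal Z^2\le e^3\eta'^2$. Take $\eta'$ small in terms of $\eta$. ∎

### 4.2. Consequence for pseudo-marginal MCMC

Algorithm 1 of [1] moves $z_r$ with a proposal density $p(\cdot\mid\cdot)$. Its Metropolis–Hastings ratio uses an average of the likelihood over $m$ prior draws of the remaining coordinates. On our example, no choice of proposal compensates for the discarded directions.

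**Corollary 4.3.** *Let $0<\sigma<1$. Take the prior of Theorem 4.1 with $\eta$ sufficiently small in terms of $\sigma$, and the likelihood $\exp(-(a\cdot x)^2/(2\sigma^2))$. For every $U_r$ with $r\le d-d^{1-c_\eta\varepsilon}$, every proposal density and every $m$, the stationary acceptance rate is at most $3m\sigma$.*

*Proof.* Let $A,A'$ be independent likelihood averages at $z_r,z_r'$. The stationary acceptance rate is

$$\frac1{\mathcal Z}\iint\mathbb E\min\big\{\phi^0(z_r)p(z_r'\mid z_r)A,\ \phi^0(z_r')p(z_r\mid z_r')A'\big\}\,dz_r\,dz_r'.$$

Put $b(z_r)=\mathbb E\sqrt A$. Subadditivity of the square root gives $b(z_r)\le\sqrt m\,\mathbb E[\sqrt g\mid z_r]$. Bound the minimum by the geometric mean, take expectations, and apply Cauchy–Schwarz to the double integral. The rate is at most

$$\frac1{\mathcal Z}\int b^2\phi^0\le\frac m{\mathcal Z}\,\big\|\mathbb E[\sqrt g\mid U_r^TZ]\big\|_{L^2}^2.$$

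By Theorem 4.1, as $\eta\to0$ the coefficient of $m$ converges, uniformly in $U_r$, to

$$\frac{\gamma(e^{-s^2/(4\sigma^2)})^2}{\gamma(e^{-s^2/(2\sigma^2)})}=\frac{2\sigma\sqrt{1+\sigma^2}}{1+2\sigma^2}\le2\sigma.\qquad∎$$

## 5. Optimality of the exponent and the threshold

### 5.1. An upper bound for all priors in the class

We use the noncommutative Stein inequality of Pisier and Xu [14], with the constant obtained by Randrianantoanina [15]; see [16, Theorems 3 and 6]. There are absolute constants $p_0\ge3$ and $C_0\ge1$ such that, for $p\ge p_0$,

$$\Big\|\Big(\sum_k|\mathsf E_kA_k|^2\Big)^{1/2}\Big\|_p\le C_0p\,\Big\|\Big(\sum_k|A_k|^2\Big)^{1/2}\Big\|_p. \tag{11}$$

Here $|A|^2=A^*A$, and the $\mathsf E_k$ are the trace-preserving conditional expectations onto an increasing sequence of subalgebras of a finite von Neumann algebra. We need it only for bounded random matrices, with $\|A\|_p^p=\mathbb E\operatorname{tr}|A|^p$. Put $\varepsilon_0=1/(8C_0p_0)$.

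**Theorem 5.1.** *Let $d\ge2$, $0<\varepsilon\le\varepsilon_0$ and $\pi^0\in\mathcal P(d,\varepsilon)$. For the Rosenblatt transformation, every likelihood (1) and $1\le r\le d$,*

$$\mathcal E(r)\le\tfrac12\min_{U_r}\mathcal R(U_r,H)\le\frac{d-r}{d-1}\,\big(d^{C\varepsilon}-1\big)^2.$$

In particular, the gradient-based LIS can discard up to $d^{1-(2C+1)\varepsilon}$ directions with error at most $2d^{-\varepsilon}$. The codimension in Corollary 4.2 is therefore optimal up to the constant multiplying $\varepsilon$.

*Proof.* Let $J=\nabla T(Z)$, and let $Y$ be its strictly lower triangular part, with rows $y_k^T$. Put $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$.

**Step 1: a conditional bound.** Let $v$ be supported on the first $k$ coordinates. Lemma 2.2 gives $|y_k\cdot v|\le2\varepsilon|(Jv)_{\le k}|$.

For fixed $z_{\le k}$, the map $z_{>k}\mapsto T_{>k}(z)$ is the Rosenblatt transformation of the prior conditioned on $x_{\le k}=T_{\le k}(z)$. Changing $x_{\le k}$ by $h$ changes the gradient of the conditional potential by at most $\varepsilon|h|$. Apply Lemma 2.3 and then Fatou's lemma to difference quotients in direction $v$. This gives

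$$\mathbb E\Big[\sum_{j>k}(y_j\cdot v)^2\,\Big|\,\mathcal F_k\Big]\le4\varepsilon^2|(Jv)_{\le k}|^2.$$

Both bounds hold for every $z_{\le k}$ and $v$. Hence, for each bounded $\mathcal F_k$-measurable matrix $\Delta\succeq0$ supported on the leading $k\times k$ block,

$$\mathbb E\sum_{j\ge k}y_j^T\Delta y_j\le8\varepsilon^2\,\mathbb E\operatorname{tr}(\Delta J^TJ). \tag{12}$$

**Step 2: duality.** This step adapts the Fefferman-type argument for noncommutative martingales in [14]. Let $p\ge p_0$ and $q=p/(p-1)$. Let $X$ be a bounded lower triangular random matrix whose $k$-th row $x_k^T$ is $\mathcal F_k$-measurable. Put $\Sigma_k=\sum_{j\le k}x_jx_j^T$, and take negative powers on the range of $\Sigma_k$.

Concavity of $\Sigma\mapsto\operatorname{tr}\Sigma^{q/2}$ gives

$$\mathbb E\sum_kx_k^T\Sigma_k^{q/2-1}x_k\le\frac2q\,\mathbb E\sum_k\big(\operatorname{tr}\Sigma_k^{q/2}-\operatorname{tr}\Sigma_{k-1}^{q/2}\big)\le2\|X\|_q^q.$$

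By operator monotonicity, $\Delta_k=\Sigma_k^{1-q/2}-\Sigma_{k-1}^{1-q/2}$ is positive semidefinite. Apply (12) to each $\Delta_k$, sum, and use Hölder's inequality:

$$\mathbb E\sum_jy_j^T\Sigma_j^{1-q/2}y_j\le8\varepsilon^2\,\mathbb E\operatorname{tr}(\Sigma_d^{1-q/2}J^TJ)\le8\varepsilon^2\|X\|_q^{2-q}\|J\|_p^2.$$

Since $x_k$ lies in the range of $\Sigma_k$, Cauchy–Schwarz combines these estimates into

$$|\mathbb E\operatorname{tr}(Y^TX)|\le4\varepsilon\|X\|_q\|J\|_p. \tag{13}$$

For a general bounded $X$, define $(\Pi X)_{kj}=\mathbf 1_{j\le k}\mathbb E[X_{kj}\mid\mathcal F_k]$. Apply (11) to $A_k=e_ke_k^TX$. As the $k$-th subalgebra, take the $\mathcal F_k$-measurable matrices that are diagonal outside their leading $k\times k$ block. We obtain $\|\Pi X\|_p\le C_0p\|X\|_p$.

The projection $\Pi$ is self-adjoint, so it has the same norm for the exponent $q$. Since $\Pi Y=Y$, applying (13) to $\Pi X$ and taking the supremum over $X$ gives

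$$\|Y\|_p\le4C_0p\varepsilon\|J\|_p.$$

**Step 3: choice of $p$.** By Lemma 2.2, these norms are finite and $\|J\|_p\le\frac32d^{1/p}+\|Y\|_p$. Choose

$$p=\min\{p_0+\log d,\ 1/(8C_0\varepsilon)\}.$$

Then $\|Y\|_p\le12C_0p\varepsilon d^{1/p}$ and $d^{1/p}\le e\,d^{8C_0\varepsilon}$. Therefore

$$\big(\mathbb E\|J-I\|^2\big)^{1/2}\le\varepsilon+\|Y\|_p\le C\varepsilon(\log d)\,d^{8C_0\varepsilon}.$$

Proposition 2.1 and the inequality $be^{b'}\le e^{b+b'}-1$, valid for $b,b'\ge0$, complete the proof. ∎

### 5.2. The worst-case error

A tree of height one, with a partial rotation, shows that the upper bound also has the correct order when $\varepsilon\log d$ is small.

**Theorem 5.2.** *There are absolute constants $c,C,d_0$ such that, for $d\ge d_0$, $0<\varepsilon\le\varepsilon_0$, $|y|\le1$ and $1\le r\le d/2$, the Rosenblatt transformation satisfies*

$$c\min\{1,\varepsilon\log d\}^2\le\sup_{\pi^0\in\mathcal P(d,\varepsilon),\ |a|=1}\mathcal E(r)\le C\min\{1,\varepsilon\log d\}^2.$$

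*Proof.* The upper bound follows from Theorem 5.1 when $\varepsilon\log d\le1$, and from (4) otherwise.

For the lower bound, use (8) with $L=1$ and $n=\lfloor d^{1/45}\rfloor$. For large $d$, every $U_r$ has $\dim E\ge D/4$. By (7), there is an absolute $\lambda\ge1$ such that $\Gamma_E(\lambda\alpha)\le1/2$ for every nonzero $\alpha\in\mathbb Z^M$. Choose

$$\tau=\min\Big\{\frac\pi4,\ \frac{\varepsilon h_n}{C_2\lambda^2}\Big\}\ge c\min\{1,\varepsilon\log d\}.$$

By Lemma 3.3, the prior belongs to $\mathcal P(d,\varepsilon)$.

Let $F(s)=e^{-(y-s)^2/4}$, and let $\theta,\theta'$ be independent uniform points of the torus. Lemma 3.4 gives

$$\mathbb E\operatorname{Var}(F(S)\mid\mathcal G)\ge\frac12\sum_{\alpha\ne0}\mu_F(\alpha)=\frac14\big\|F(a_0\cdot T_\theta(Z))-F(a_0\cdot T_{\theta'}(Z))\big\|_{L^2}^2. \tag{14}$$

Put $S_\theta=\cos\tau\,(a_0\cdot Z)+\sin\tau\,W_\theta$. Given $\theta,\theta'$, the variables $S_\theta,S_{\theta'}$ are standard and jointly Gaussian. Their correlation $\varrho$ lies in $[0,1]$ because $\tau\le\pi/4$, and $\mathbb E\varrho=\cos^2\tau$. The Hermite expansion of $F$ gives

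$$\mathbb E|F(S_\theta)-F(S_{\theta'})|^2\ge2\operatorname{Var}_\gamma(F)\,\mathbb E(1-\varrho)\ge2v_0\sin^2\tau.$$

By (6), the norm in (14) is at least $\sqrt{2v_0}\sin\tau-2C_1\tau/h_n$. This is at least $c\tau$ for large $d$. Since $U_r^TZ$ is $\mathcal G$-measurable, (5) completes the proof. ∎

## 6. Conclusion

The certificate (2) is valid for every sufficiently regular normalization, but the existence of a useful subspace depends on which one is used. On $\mathcal P(d,\varepsilon)$ with the likelihood (1), optimal transport makes the rank-one error vanish as soon as $\varepsilon\to0$. For the Rosenblatt transformation in a fixed order, the worst-case error vanishes as $d\to\infty$ exactly when $\varepsilon\log d\to0$. Well beyond this threshold, one may have to retain all but $d^{1-\Theta(\varepsilon)}$ directions. A dimension-free rank guarantee for this transformation therefore needs information beyond a uniform Hessian bound, such as assumptions on the dependence structure or the variable order.

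## Appendix A. Proof of Proposition 3.1

**Step 1: an almost orthogonal triangular matrix.** Let $\Lambda\in\mathbb R^{n\times n}$ have entries $\Lambda_{jk}=1/(j-k)$ for $j>k$, and zero otherwise. Put

$$\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad B=\exp(t\Lambda\otimes\Omega),\qquad K=B^TB-I.$$

The matrix $B$ is lower triangular with unit diagonal. Hilbert's inequality gives $\|\Lambda-\Lambda^T\|\le\pi$. So the symmetric parts of $\Lambda\otimes\Omega$ and $\Lambda^T\otimes\Omega$ have norm at most $\pi/2$. It follows that $\|B^{\pm1}\|\le e^{\pi t/2}$ and $\|K\|\le Ct$.

Let $v=n^{-1/2}(1,\dots,1)$ and $h_0=0$. Then

$$|\Lambda^Tv-h_nv|^2=\frac1n\sum_{i=0}^{n-1}(h_n-h_i)^2=\frac1n\sum_{j,k\le n}\frac1{\max(j,k)}\le2.$$

Hence the curve $s\mapsto v\otimes e^{sh_n\Omega}e_1$ solves $\dot x=(\Lambda^T\otimes\Omega)x$ up to a forcing term of norm at most $\sqrt2$. Since $B^{-T}=\exp(t\Lambda^T\otimes\Omega)$ and $th_n=\tau$, Duhamel's formula gives

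$$\big|B^{-T}(v\otimes e_1)-v\otimes(\cos\tau\,e_1+\sin\tau\,e_2)\big|\le Ct. \tag{15}$$

**Step 2: a conditionally Gaussian model.** Order the coordinates as $w=(b_1,q_1,\dots,b_n,q_n)$. Here $b_k\in\mathbb R$, and $q_k$ consists of $n^8$ vectors $q_{kj}\in\mathbb R^2$. Index the phases by the pairs $(k,j)$. Define $P=P_\theta$ by

$$(Pw)_{2k-1}=b_k,\qquad(Pw)_{2k}=n^{-4}\sum_jq_{kj}\cdot(\cos\theta_{kj},\sin\theta_{kj}).$$

The rows of $P$ are orthonormal and supported on consecutive disjoint blocks. The unit vector $a_0=P^T(v\otimes e_1)$ does not depend on $\theta$. Put

$$\Psi^*(\theta,w)=\tfrac12(Pw)^TK(Pw).$$

The matrix $A=I+P^T(B-I)P$ is lower triangular with unit diagonal, and $|Aw|^2=|w|^2+2\Psi^*$. Thus $p_\theta^*=e^{-\Psi^*}\phi^0$ is a probability density, with Rosenblatt transformation

$$T_\theta^*(z)=z+P^T(B^{-1}-I)Pz. \tag{16}$$

Since $a_0\cdot T_\theta^*(z)=\big(B^{-T}(v\otimes e_1)\big)\cdot Pz$, (15) proves (6) for $T_\theta^*$.

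**Step 3: a uniform Hessian bound.** The derivatives of $\Psi^*$ in $\theta$ are unbounded, so we introduce a cutoff. Set

$$G_k=n^{-8}\sum_j(|q_{kj}|^4-8),\qquad\Theta=n^{-4}|Pw|^2+\sum_kG_k^2,\qquad\Psi_0=\chi(\Theta)\Psi^*.$$

Here $\chi:\mathbb R\to[0,1]$ is a fixed smooth function, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. On $\{\Theta\le2\}$,

$$|Pw|\le2n^2,\qquad\sum_j|q_{kj}|^4\le10n^8,\qquad\sum_j|q_{kj}|^2\le4n^8,\qquad|q_{kj}|\le2n^2.$$

The components of $(\theta,w)\mapsto P_\theta w$ depend on disjoint groups of variables. On this set, their gradients are bounded by $3$ and their Hessians by $3n^{-2}$. Consequently,

$$|\Psi^*|\le Ctn^4,\qquad|\nabla\Psi^*|\le Ctn^2,\qquad\|\nabla^2\Psi^*\|\le Ct.$$

The same bounds without the factor $t$ hold for $|Pw|^2$.

The $G_k$ also depend on disjoint groups, with $|\nabla G_k|\le Cn^{-2}$ and $\|\nabla^2G_k\|\le Cn^{-4}$. Using $\sum_kG_k^2\le2$, we obtain

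$$|\nabla\Theta|\le Cn^{-2},\qquad\|\nabla^2\Theta\|\le Cn^{-4}.$$

The product rule now gives $\|\nabla^2\Psi_0\|\le Ct$ everywhere.

Changing $\theta$ only rotates the vectors $q_{kj}$. Hence $\mathcal Z_0=\int e^{-\Psi_0}\phi^0\,dw$ does not depend on $\theta$. The function $\Psi=\Psi_0+\log\mathcal Z_0$ is even in $w$, periodic in $\theta$, and has properties 1 and 2.

**Step 4: the effect of the cutoff.** By (16), under $p_\theta^*$ each $q_{kj}$ differs from a standard Gaussian pair by $O(n^{-4})$ in $L^8$. The fourth moment of the norm of such a pair is $8$. Thus, under both $\phi^0$ and $p_\theta^*$,

$$\mathbb EG_k^2\le Cn^{-8},\qquad\mathbb E|Pw|^4\le Cn^2,\qquad\mathbb P(\Theta>1)\le\mathbb E\Theta\le Cn^{-3}.$$

For large $n_0$, this gives $\mathcal Z_0\ge p_\theta^*(\Theta\le1)\ge1/2$. Since $e^{-\Psi_0}\le1+e^{-\Psi^*}$, we have $p_\theta\le2(\phi^0+p_\theta^*)$. Step 3 also gives

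$$|\nabla_w(\Psi-\Psi^*)|\le Ct\,|Pw|\,\mathbf 1_{\Theta>1}.$$

By Cauchy–Schwarz,

$$\int|\nabla_w(\Psi-\Psi^*)|^2p_\theta\le Ct^2n^{-1/2}.$$

For large $n_0$, both $p_\theta$ and $p_\theta^*$ satisfy (3). Lemma 2.3 gives $\|T_\theta-T_\theta^*\|_{L^2}\le Ct$, which proves property 3. ∎

## Appendix B. Proof of Lemma 3.2

Let $G\in\mathbb R^{N\times D}$ have independent standard Gaussian entries. For large $D$, the following hold together with positive probability:

1. $\|G\|\le3\sqrt D$, and every column has norm at most $D^{1/4}$.
2. On every slab, the empirical measure of the columns differs from the standard Gaussian measure by at most $D^{-1/4}/4$.

The first statement follows from Gaussian concentration. For the second, the expected uniform deviation over a class of VC dimension $k$ is at most $C\sqrt{k/D}$ [17, Theorem 8.3.23]. Half-spaces have VC dimension $N+1$, and a slab is a difference of two nested half-spaces. So the expected deviation is $O(D^{-3/8})$.

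Fix such a $G$, and put

$$\psi(u)=D^{-1/2}G\,(\cos u_1,\dots,\cos u_D)^T.$$

Then $\|\nabla\psi\|\le3$. The Hessian of $b\cdot\psi$ is diagonal, with entries bounded by $\sqrt N D^{-1/4}\|b\|_\infty\le\|b\|_\infty$.

Now fix $E$ and $\omega\ne0$. Write

$$\nu=D^{-1/2}G^T\omega,\qquad F(u)=\omega\cdot\psi(u)=\sum_i\nu_i\cos u_i,\qquad\kappa^2=\sum_i(P_E)_{ii}\nu_i^2.$$

Property 1 gives $\|\nu\|_\infty\le D^{-1/4}|\omega|$. By property 2, at most $\delta D/2$ indices satisfy $|\nu_i|\le\delta|\omega|/(4\sqrt D)$. The diagonal entries of $P_E$ lie in $[0,1]$ and sum to at least $\delta D$. Therefore

$$\kappa^2\ge\delta^3|\omega|^2/32. \tag{17}$$

Let $A=\operatorname{diag}(\nu)$, and consider the vector field $b(u)=P_EAu$, which takes values in $E$. Gaussian integration by parts along $E$ gives

$$\mathbb E\big[(u\cdot b-\operatorname{tr}(P_EA))e^{iF}\mid P_{E^\perp}u\big]=i\,\mathbb E\big[(b\cdot\nabla F)e^{iF}\mid P_{E^\perp}u\big]. \tag{18}$$

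The centred quadratic form on the left has $L^2$ norm at most $\sqrt2\|P_EA\|_{\rm F}=\sqrt2\kappa$.

On the right, $b\cdot\nabla F=-\sin(u)^TAP_EAu$ has mean $-e^{-1/2}\kappa^2$. By the Gaussian Poincaré inequality, its variance is at most

$$4\|AP_EA\|_{\rm F}^2\le4\|\nu\|_\infty^2\kappa^2.$$

Separate this mean in (18) and take $L^2$ norms:

$$e^{-1/2}\kappa^2\,\Gamma_E(\omega)^{1/2}\le\sqrt2\,\kappa+2\|\nu\|_\infty\kappa.$$

Together with (17) and the bound on $\|\nu\|_\infty$, this proves (7). ∎
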